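\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\V}[1]{\text{\texttt{#1}}}
\newcommand{\K}[1]{\textbf{#1}}
\newenvironment{code}
 {\hrule\begin{tabbing}\qquad\=\qquad\=\qquad\=\qquad\=\kill}
 {\end{tabbing}\hrule}

\begin{document}

\title{Anonymous Processors with a Constant Number\\ of Asynchronous Shared Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ anonymous, failure-free processors that know $n$ and communicate asynchronously through atomic read-write bits.
They are to choose distinct names from $1$ to $n$ and halt, with no possibility of error.
The Las Vegas algorithm of Kutten, Ostrovsky and Patt-Shamir for this problem uses $\cO(n)$ shared memory.
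We show that $17$ shared bits, with arbitrary initial contents, suffice for every~$n$.
Our algorithm never errs, uses $\cO(\log n)$ private bits per processor, and terminates in a polynomial expected number of rounds under every fair oblivious schedule.
With one more shared bit, and under the same assumptions, the processors can simulate a synchronous computation of known length without error and with polynomial overhead.
We also show that one shared bit does not suffice when $n\ge 3$, and that an algorithm with $m$ shared bits needs at least $n/(2m+1)-1$ rounds under the round-robin schedule.
\end{abstract}

\section{Introduction}

We consider a system of $n$ processors that run the same program, have no identifiers, and communicate by reading and writing shared memory.
In the \emph{naming} problem, also called the processor identity problem, each of them must halt with a different integer from $[1,n]$.
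Randomization is needed to break symmetry.
We are interested in \emph{Las Vegas} algorithms, which terminate almost surely and never produce a duplicate name.

Chlebus, De Marco and Talo~\cite{CDT} showed that a constant number of shared registers is enough for Las Vegas naming when the processors know $n$ and work in lockstep.
One motivation they give is that synchrony may be obtained by simulation on top of asynchronous shared memory.
This raises the question of whether bounded memory is still enough once the simulation has to be paid for.
A simulation must make sure that all $n$ processors have finished a step, and counting anonymous processors is the very difficulty of naming.
For asynchronous processors, the most economical Las Vegas algorithm we know of is that of Kutten, Ostrovsky and Patt-Shamir~\cite{KOP}.
It dates from 1993 and uses $\cO(n)$ shared memory.

There are reasons to expect that the memory has to grow with~$n$.
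A constant number of bits cannot hold a name or a count.
A few delayed writes can replace the whole contents of the memory at any moment.
A processor that has seen nobody else must keep writing, because the others may be copying its every move, so there are processors that produce signals without end.
In spite of this, some processor must become \emph{certain} that it has heard from $n-1$ others, and not from a few of them many times.
We show that this can be achieved with a memory whose size does not depend on~$n$.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
Source & Shared memory & Expected rounds\\
\hline\hline
E\u{g}ecio\u{g}lu and Singh~\cite{ES} & polynomial & polynomial\\
Kutten, Ostrovsky and Patt-Shamir~\cite{KOP} & $\cO(n)$ & $\cO(\log n)$\\
Theorem~\ref{thm:main} & $17$ bits & $\cO(n^{14})$\\
\hline
Theorem~\ref{thm:time} (lower bound) & $m$ bits & at least $n/(2m+1)-1$\\
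Theorem~\ref{thm:onebit} (lower bound) & $1$ bit & impossible for $n\ge3$\\
\hline
\end{tabular}
\caption{Las Vegas naming in asynchronous read-write memory, for known $n$, no failures, and a worst-case fair oblivious schedule.}
\label{tab:results}
\end{table}

\paragraph{Summary of the results.}

Our main result, Theorem~\ref{thm:main}, is a Las Vegas naming algorithm that uses $17$ shared one-bit registers, which need not be initialized.
The processors know $n$ and do not fail.
The names are correct under every schedule.
Under every fair schedule that is fixed in advance, the expected number of rounds is $\cO(n^{14})$; no bound on the relative speeds of the processors is assumed.
Neither the knowledge of $n$ nor a restriction on the schedule can be dispensed with.
It is shown in~\cite{KOP} that Las Vegas naming needs the exact value of~$n$, and that no finite-state algorithm terminates almost surely against all schedules that adapt to the execution.

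The saving in memory costs time.
We have not tried to optimize the exponent, but a polynomial cost is unavoidable: with a constant number of bits, $\Omega(n)$ rounds are needed (Theorem~\ref{thm:time}).
One bit is not enough for $n\ge3$ (Theorem~\ref{thm:onebit}).
Table~\ref{tab:results} collects these bounds.

With $18$ bits, and under the same assumptions, the processors can also carry out a synchronous computation of known length, exactly and with polynomial overhead (Theorem~\ref{thm:simulation}).
In particular, they can compute any function of the multiset of their inputs, when these have a known length, and halt knowing that the result is right.

The algorithm has three ingredients.
The first is an election that eventually leaves one leader, which does not know when it has become the only one.
The second is a \emph{roll call}, by which a sole leader makes sure that every other processor has taken steps.
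Roll calls let it run the system synchronously and hand out tentative names.
They can give wrong answers while there are rival leaders, so the third ingredient is a certificate that the election is over.

The certificate works as follows.
A processor that has lost the election may send one pulse on a designated bit for every $n-1$ pulses it observes there.
With at most $n-2$ losers, fewer pulses are produced than are needed to sustain the process, and the pulses die out after polynomially many, whatever the schedule.
With $n-1$ losers that take turns and miss nothing, the pulses can go on forever.
A long enough train of pulses therefore proves that there are $n-1$ losers.

\paragraph{Previous and related work.}

The processor identity problem was posed by Lipton and Park~\cite{LP}.
Their protocol, and the more space-efficient one of Teng~\cite{Teng}, succeed with probability close to~$1$.
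E\u{g}ecio\u{g}lu and Singh~\cite{ES} and Kutten et al.~\cite{KOP} gave the Las Vegas algorithms listed in Table~\ref{tab:results}.
Wait-free Las Vegas naming from multi-writer registers is impossible~\cite{BPSV,KOP}.
Chlebus et al.\ studied synchronous naming in shared memory~\cite{CDT} and on a channel with beeps~\cite{CDTbeeps}.

Constant memory was known to suffice when a processor can read and modify a register in one atomic action.
See Fischer et al.~\cite{FMRT} for the wakeup problem, Haslegrave et al.~\cite{HRW} for recent variants, and~\cite{KOP} for naming.
With such actions a token can be passed without being lost or duplicated, which separate reads and writes do not guarantee.

For read-write memory, several related tasks need a growing number of registers.
Mutual exclusion needs $n$ of them~\cite{BL}, and election needs $\Omega(\log n)$ when processors are not required to participate~\cite{SP}.
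Deterministic anonymous consensus needs $\Omega(\log n)$ registers even without failures~\cite{AGM}.
These bounds do not apply here, because our processors are randomized and all of them participate.

We use several known ideas.
Detecting a rival by randomly alternating between writing a random bit and checking it comes from~\cite{KOP}.
Writing with a small probability, so that writes rarely collide, goes back to Chor et al.~\cite{CIL}.
Gathering tokens at a leader appears in~\cite{FMRT}.
Tentative names are obtained by throwing balls into bins and counting the occupied bins, as in~\cite{CDT,ES}.
Backing up a fast protocol by a slow but sure one is a standard device; see~\cite{GP}.
Our lower bounds use clones, as in~\cite{AGM,FHS}, and the cloning of first writers follows Esparza et al.~\cite{EGM}.
The pulse certificate, the roll calls, and the gates that restart the roll calls are new as far as we know.

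\section{Technical Preliminaries}
\label{sec:prelim}

There are $n\ge2$ processors with the same program and the same initial state.
The program may depend on~$n$.
The shared memory consists of one-bit registers, which every processor can read and write.
In one \emph{step}, a processor tosses finitely many private fair coins, reads or writes one shared bit, and updates its private state.
A processor with nothing to do performs a read and ignores the result.

A \emph{schedule} is an infinite sequence of processors, which gives the order of steps.
It is \emph{fair} if every processor occurs in it infinitely often, and \emph{oblivious} if it is fixed before any coin is tossed.
Turns given to a processor that has halted have no effect.
A schedule is cut into consecutive \emph{rounds}, each a shortest segment in which every processor occurs.
A naming algorithm is \emph{Las Vegas} if no execution gives the same name to two processors, and under every fair oblivious schedule all the processors almost surely halt with names.

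Statements about probability refer to an arbitrary fair oblivious schedule and arbitrary initial contents of the memory.
All other statements hold in every execution.

\paragraph{Threads and periods.}

In our algorithm, a processor runs eleven \emph{threads}, giving them one step each in a fixed cyclic order.
They are \textsc{Elect}, which goes first, \textsc{Collect}, two roll-call threads, four gate threads, \textsc{Timer}, \textsc{Watch} and \textsc{Main}.
The threads of one processor share its private variables.

We cut the schedule into consecutive \emph{periods}, each a shortest segment in which every processor takes at least $55$ steps.
In a period, every thread of every processor takes at least five steps.
The processor that takes the last step of the period takes exactly five steps in each thread.
Period $k$ ends no later than round $55k$, so it is enough to bound time in periods.
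The phrase ``within $r$ periods of'' a step means by the end of the $r$th period after the one containing that step.

\paragraph{Pseudocode and parameters.}

Names of shared bits are capitalized.
Each access to a shared bit is one step, and it includes the accompanying private updates.
An instruction of the form ``with probability \dots'' takes exactly one step, whether or not it writes.
Let $p$ be the largest integer power of $2$ that is at most $1/(48n^3)$, and let
\[
R(\mu)=\frac{16n\mu}{p},\qquad L=R(8n)+9,\qquad \Lambda=(4n+8)L,\qquad M=8\Lambda .
\]
Thus $L=\Theta(n^5)$, $M=\Theta(n^6)$ and $R(M)=\Theta(n^{10})$.

\paragraph{Estimates of probability.}

We consider sequences of trials in which the past determines whether another trial takes place.

\begin{lemma}
\label{lem:trials}
Let $N$ be a positive integer and $0<r\le1$.
\begin{enumerate}
\item[(a)] Suppose each trial succeeds with probability at least $r$, given the past.
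The probability that $\lceil 8N/r\rceil$ trials take place and fewer than $N$ of them succeed is at most $2^{-N}$.
\item[(b)] Suppose each trial succeeds with probability at most $r$, given the past, and let $x\ge 6Nr$.
The probability of at least $x$ successes among the first $N$ trials is at most $2^{-x}$.
\end{enumerate}
\end{lemma}

\begin{proof}
If the sequence stops, extend it by independent trials with success probability~$r$.
The number of successes then dominates a binomial variable in case~(a), and is dominated by one in case~(b).
A binomial variable $Z$ with mean $\nu$ satisfies the Chernoff bounds $\Pr(Z\le \nu/8)\le e^{-49\nu/128}$ and $\Pr(Z\ge x)\le 2^{-x}$ for $x\ge6\nu$; see~\cite[Chapter~4]{MU}.
\end{proof}

\paragraph{Cautious writes.}

A thread writes a value $b$ to a bit \emph{cautiously} if it first reads the bit and, only if the result is $1-b$, writes $b$ in its next step with probability~$p$.
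Such a write is \emph{void} if the bit already holds $b$ when the write occurs.
For each bit, at most one thread of a processor writes cautiously to it.

\begin{lemma}
\label{lem:void}
Fix a bit, and condition on the execution up to a time $t$.
Let $x\ge 6nNp$.
The probability that at least $x$ void cautious writes to the bit occur after $t$, while the bit has changed fewer than $N$ times since~$t$, is at most $2^{-x}$.
\end{lemma}

\begin{proof}
Call a step \emph{late} if it is an opportunity to write $b$ cautiously, the preceding read returned $1-b$, and the bit now holds~$b$.
The bit has changed between that read and the late step.
For one processor these intervals are disjoint, and at most one of them contains~$t$.
So a processor has at most $N$ late steps in the time under consideration.
Whether a step is late is determined before its coins are tossed, and a late step produces a void write with probability at most~$p$.
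Apply Lemma~\ref{lem:trials}(b) to these at most $nN$ trials.
\end{proof}

\section{Lower Bounds on Time and Memory}

The two bounds in this section hold even if the memory is initialized and the range of names is unrestricted.
A \emph{clone} of a processor $v$ is another processor that obtains the same coin tosses as $v$ and repeats each step of $v$ immediately after it.
A clone reads and writes the same values as $v$, so nobody notices it.
Every finite execution has positive probability under some fair oblivious schedule.

\begin{theorem}
\label{thm:time}
Consider a Las Vegas naming algorithm for $n$ processors with $m$ shared bits.
Under the round-robin schedule, no processor halts with a name in fewer than $n/(2m+1)-1$ rounds.
\end{theorem}

\begin{proof}
Let $\alpha$ be a finite execution in which a processor $v$ halts with a name and every processor takes at most $T$ steps.
For each bit $X$ and each value $b$ written to $X$ in $\alpha$, consider the first such write.
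Let $P$ consist of $v$ and the processors that perform these first writes, so that $|P|\le 2m+1$.

We build another execution.
Keep the steps of the processors in $P$, in their order, and delete all other steps.
Consider a remaining read that returns $b$ from $X$ and is preceded in $\alpha$ by a write to~$X$.
The first write of $b$ to $X$ precedes this read.
Introduce a new clone of the processor that performs that first write.
Stop the clone just before that write, and let it perform the write immediately before the read under consideration.

Each of these reads now returns the same value as in~$\alpha$.
Every other remaining read is still not preceded by any write to its bit, so it also returns the same value.
Finally add a clone of $v$, which obtains the same name as~$v$.
The construction uses at most $(2m+1)(T+1)+1$ processors.
It must be impossible with $n$ processors, so $(2m+1)(T+1)\ge n$.
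\end{proof}

\begin{theorem}
\label{thm:onebit}
For $n\ge3$, there is no Las Vegas naming algorithm with one shared bit.
\end{theorem}

\begin{proof}
Call an execution \emph{solo} if only one processor takes steps in it.
No solo execution produces a name, because a clone would obtain the same name.

Suppose some finite solo execution has no solo extension that changes the bit.
Under the round-robin schedule, all the processors perform this execution as clones with positive probability.
From then on the bit never changes, since the first processor to change it would also do so in a solo extension.
Every processor then sees a solo execution forever and obtains no name, which is a contradiction.

Hence there is an infinite solo execution, of a processor $u$, that writes both values infinitely often.
Take the sequence of steps by which some processor obtains a name in some execution.
Let a processor $v\ne u$ and its clone perform this sequence as follows.
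Before each of their reads, advance $u$ until it has just written the required value.
Before each of their writes, advance $u$ until its next step is a write.
Then $u$ overwrites whatever they wrote before it reads again, so it stays in its solo execution.
Processor $v$ and its clone obtain the same name.
\end{proof}

\section{Electing a Leader}
\label{sec:election}

Every processor starts as a \emph{candidate} and may later become a \emph{follower}, which it then remains.
At that moment it abandons all the code meant for candidates and starts the code meant for followers.
In this section and the next, we treat the threads as running forever.
This is harmless, because no processor halts until the final write of the algorithm.

The threads \textsc{Elect} and \textsc{Collect} are given in Figure~\ref{fig:elect}.
The bits \V{Done} and \V{Quit} that \textsc{Elect} writes will be used in Section~\ref{sec:naming}.
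A processor that has left the loop of \textsc{Elect} is called \emph{beaten}.

\begin{figure}[t]
\begin{code}
\K{Thread} \textsc{Elect}\\
\> $\V{Done}\gets0$\\
\> $\V{Coin}\gets\V{mine}\gets$ a random bit\\
\> \K{repeat}\\
\>\> \K{with probability} $1/2$: $\V{Coin}\gets\V{mine}\gets$ a random bit; \K{otherwise} read \V{Coin}\\
\> \K{until} a read returns a value different from \V{mine}\\
\> $\V{Quit}\gets1$, and in the same step become a follower\\[1.5ex]
\K{Thread} \textsc{Collect} (initially $\V{stock}=M$)\\
\> \K{repeat forever}\\
\>\> $x\gets\V{Mass}$\\
\>\> \K{with probability} $p$:\\
\>\>\> \K{if} candidate, $x=1$ and $\V{stock}<H$ \K{then} $\V{Mass}\gets0$; $\V{stock}\gets\V{stock}+1$\\
\>\>\> \K{if} follower, $x=0$ and $\V{stock}>0$ \K{then} $\V{Mass}\gets1$; $\V{stock}\gets\V{stock}-1$
\end{code}
\caption{The election and the collection of stock. Here $H=nM-M/2$.}
\label{fig:elect}
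\end{figure}

Let $\sigma$ be the step at which the number of followers reaches $n-1$, with $\sigma=\infty$ if this never happens.
The remaining candidate is then called the \emph{leader}.

\begin{lemma}
\label{lem:elect}
At most $n-1$ processors are ever beaten.
Given any execution up to the end of a period, the expected number of further periods until $\sigma$ is at most $8n+2$.
With probability at least $1-2^{-M}$, step $\sigma$ occurs in the first $64M+2$ periods.
\end{lemma}

\begin{proof}
If all the processors were beaten, there would be a last write to \V{Coin}.
Its author would afterwards read only its own value, so it could not be beaten.

Every processor writes to \V{Coin} in the first period.
Consider a later period that starts with at least two unbeaten processors.
Among their \textsc{Elect} steps in this period, there are two consecutive ones taken by different processors $u$ and~$v$.
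Suppose nobody is beaten earlier in the period.
With probability $1/4$, processor $u$ writes the complement of $v$'s variable \V{mine}.
With probability $1/2$, processor $v$ then reads it.
So somebody is beaten in the period with probability at least $1/8$, given the past.

A beaten processor becomes a follower within one period.
This gives the bound on the expectation.
Lemma~\ref{lem:trials}(a), with $N=M\ge n$, gives the last claim.
\end{proof}

The purpose of \textsc{Collect} is to tell the leader that $\sigma$ has passed, with an exponentially small probability of failure.
It is needed for the running time only.
A candidate is \emph{licensed} once its stock reaches $H=nM-M/2$.

\begin{lemma}
\label{lem:license}
With probability at least $1-2^{1-M/4}$, no candidate is licensed before $\sigma$, and the leader is licensed within $16n^2M/p$ periods of~$\sigma$.
\end{lemma}

\begin{proof}
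A follower writes to \V{Mass} at most $H$ times.
So \V{Mass} changes at most $2(n-1)H+1<2n^2M$ times in the whole execution.
By Lemma~\ref{lem:void} with $N=2n^2M$, there are fewer than $M/4$ void writes to \V{Mass}, except with probability $2^{-M/4}$.

Let $\Phi$ be the sum of all the stocks and the value of \V{Mass}.
Initially $\Phi$ is $nM$ or $nM+1$.
A void write changes $\Phi$ by one, and other writes preserve it.
As long as there have been fewer than $M/4$ void writes, we therefore have
\begin{equation}
\label{eq:mass}
H<\Phi<H+M .
\end{equation}
Every candidate has a stock of at least $M$, and before $\sigma$ there are at least two candidates.
So the upper bound in~\eqref{eq:mass} excludes a license before~$\sigma$.

Regard as a trial each period that starts after $\sigma$, with the leader unlicensed and with fewer than $M/4$ void writes so far.
If $\V{Mass}=1$ at its start, then the leader is willing to change this bit.
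If $\V{Mass}=0$, then by the lower bound in~\eqref{eq:mass} some follower has a positive stock and is willing to change it.
In both cases the processor stays willing as long as the bit is unchanged, and it performs a full iteration of \textsc{Collect} in the period.
So \V{Mass} changes in the period with probability at least~$p$.
There cannot be $2n^2M$ successful trials.
By Lemma~\ref{lem:trials}(a), the probability that $16n^2M/p$ trials take place is at most $2^{-2n^2M}\le2^{-M/4}$.
\end{proof}

\section{Roll Calls}
\label{sec:calls}

A roll call uses two bits, \V{Tick} and \V{Ack}, and an integer parameter $\mu\ge8n$.
A candidate flips \V{Tick}.
A follower that notices the flip may send $\mu$ acknowledgments.
The candidate waits until it has counted
\[
\theta=(n-2)(\mu+1)+7
\]
of them.
This is more than $n-2$ followers can send.
On the other hand $n+5\le 3\mu/4$, so
\begin{equation}
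\label{eq:slack}
\theta+\mu/4\le(n-1)\mu ,
\end{equation}
and $n-1$ followers can afford to lose $\mu/4$ acknowledgments.
The pseudocode is in Figure~\ref{fig:call}.

A call \emph{begins} with its write to \V{Tick} and is \emph{completed} with its $\theta$th write to \V{Ack}.
It is \emph{fresh} if, when it begins, no follower has \V{seen} equal to the new value of \V{Tick}.

\begin{figure}[t]
\begin{code}
\K{Procedure} \textsc{Call}, for a candidate\\
\> $x\gets\V{Tick}$\\
\> $\V{Tick}\gets1-x$\\
\> \K{repeat} $\theta$ times: read \V{Ack} until it is $1$; $\V{Ack}\gets0$\\[1.5ex]
\K{Procedure} \textsc{Answer}, for a follower (initially \V{seen} is undefined and $\V{allowance}=0$)\\
\> \K{repeat forever}\\
\>\> $x\gets\V{Tick}$; \K{if} $x\ne\V{seen}$ \K{then} $\V{seen}\gets x$; $\V{allowance}\gets\mu$\\
\>\> $y\gets\V{Ack}$\\
\>\> \K{with probability} $p$:\\
\>\>\> \K{if} $y=0$ and $\V{allowance}>0$ \K{then} $\V{Ack}\gets1$; $\V{allowance}\gets\V{allowance}-1$
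\end{code}
\caption{A roll call with parameter $\mu$. An iteration of \textsc{Answer} takes exactly three steps.}
\label{fig:call}
\end{figure}

\begin{lemma}
\label{lem:sound}
Suppose a call begins after $\sigma$ and is completed.
Then, during the call, every follower reads \V{Tick} and takes at least $15$ steps in each of its threads.
\end{lemma}

\begin{proof}
The bit \V{Tick} is constant during the call, because there is no other candidate.
A follower writes to \V{Ack} at most once before its first read of \V{Tick} in the call.
After this read its allowance is at most $\mu$, and it is not renewed again.
So a follower writes to \V{Ack} at most $\mu+1$ times during the call, whatever its state was at the beginning.

Between any two consecutive writes of $0$ by the leader, some follower writes~$1$.
Hence the followers write at least $\theta-1=(n-2)(\mu+1)+6$ times, and each of the $n-1$ followers writes at least six times.
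Its first and sixth writes are separated by at least five iterations of \textsc{Answer}, and so by at least $15$ cycles through its threads.
\end{proof}

\begin{lemma}
\label{lem:fresh}
Condition on an execution up to the beginning of a fresh call after $\sigma$, and let the call run without being abandoned.
It is completed within $R(\mu)$ periods with probability at least $1-2^{1-\mu/4}$.
The probability is over the coins of \textsc{Answer} alone.
\end{lemma}

\begin{proof}
During the call, \V{Ack} changes at most $\theta$ times in each direction, and $2\theta<2n\mu$.
By Lemma~\ref{lem:void} with $N=2n\mu$, fewer than $\mu/4$ writes of the followers in the call are void, except with probability $2^{-\mu/4}$.

Regard as a trial each period that starts during the call, with fewer than $\mu/4$ void writes in the call so far.
If $\V{Ack}=1$ at its start, then the leader changes \V{Ack} in this period.
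Suppose that $\V{Ack}=0$.
The followers have written fewer than $\theta+\mu/4$ times in the call.
By~\eqref{eq:slack}, some follower $v$ has written fewer than $\mu$ times.
The call is fresh, so $v$'s first read of \V{Tick} in the call sets its allowance to~$\mu$.
Now $v$ performs a full iteration of \textsc{Answer} in the period.
Unless \V{Ack} changes earlier, $v$ reads $0$ in this iteration and has a positive allowance, so it writes $1$ with probability~$p$.

Thus \V{Ack} changes in each trial with probability at least $p$, and there cannot be $2n\mu$ changes.
By Lemma~\ref{lem:trials}(a), the probability that $R(\mu)$ trials take place is at most $2^{-2n\mu}\le2^{-\mu/4}$.
\end{proof}

The algorithm runs two copies of the roll call in separate threads.
Each has its own two shared bits and its own private variables.
A follower executes \textsc{Answer} in both.

\paragraph{Patient calls.}

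The first copy has $\mu=M$.
A candidate does nothing in this thread until it is licensed.
From then on it performs calls one after another, and never abandons one while it is a candidate.
These calls are fast with overwhelming probability.
They can, however, get stuck forever, for instance when the followers behave as clones for too long.

\paragraph{Impatient calls.}

The second copy has $\mu=8n$.
A candidate starts \textsc{Call} in this thread when, and only when, its timer raises an \emph{alarm}.
It abandons the call in progress, if there is one.

A timer that counts its owner's steps is of no use here, since a schedule can make it expire before a slow follower has moved at all.
We need alarms that keep coming, but that have a positive probability of staying away for many periods.
To this end, the processors hold and release four \emph{gates} at random, and a timer must pass the gates cyclically.
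With luck, in each period a gate is held by the processor that is slowest in that period.
The pseudocode is in Figure~\ref{fig:gates}.

\begin{figure}[t]
\begin{code}
\K{Thread} for gate $j\in\{0,1,2,3\}$, for every processor (initially it holds gate $j$)\\
\> in each step, toss a fair coin $c\in\{0,1\}$ and do the following:\\
\>\> \K{if} holding gate $j$ \K{then}\\
\>\>\> \K{if} $c=0$ \K{then} $\V{Gate}_j\gets0$; stop holding gate $j$\\
\>\> \K{else if} $c=1$ and the previous step of this thread read $\V{Gate}_j=0$ \K{then}\\
\>\>\> $\V{Gate}_j\gets1$; start holding gate $j$\\
\>\> \K{else} read $\V{Gate}_j$\\[1.5ex]
\K{Thread} \textsc{Timer}, for a candidate (initially $g=0$)\\
\> in each step, read $\V{Gate}_g$, and if it is $0$ then \emph{pass} the gate:\\
\>\> $g\gets(g+1)\bmod4$; toss a fair coin and raise an alarm if it shows $1$
\end{code}
\caption{The gates and the timer.}
\label{fig:gates}
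\end{figure}

\begin{lemma}
\label{lem:gates}
Condition on any execution up to the end of a period $s$, by which $\sigma$ has occurred.
With probability at least $2^{-\Lambda}$, some impatient call begins and is completed in periods $s+1,\dots,s+L$.
\end{lemma}

\begin{proof}
We use two properties of gate~$j$.
First, a processor does not hold the gate after a step of that thread with coin~$0$.
Second, if $\V{Gate}_j=1$ then somebody holds the gate: everybody does before the first write to this bit, and later the last writer does.
Consequently, $\V{Gate}_j=0$ whenever the latest step of every processor in thread $j$ had coin~$0$.

\emph{Prescribing the gate coins.}
For each period $k\in\{s+3,\dots,s+L\}$ we prescribe some coins, in order to ensure the following:
\begin{enumerate}
\item[(i)] gate $k\bmod4$ has value $1$ throughout period $k$;
\item[(ii)] gate $(k+2)\bmod4$ has value $0$ at the leader's first \textsc{Timer} step in period $k$.
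\end{enumerate}
The steps involved depend only on the schedule and on which processor is the leader.

For (i), consider only the steps of the threads for gate $j=k\bmod 4$.
Let $q_k$ be the processor that ends period~$k$.
It has exactly five such steps in that period.
Let $t_1<t_2<t_3$ be its last three such steps in period $k-1$.
Prescribe coin $1$ for $t_3$ and for the five steps of $q_k$ in period~$k$.
Prescribe coin $0$ for $t_1$ and~$t_2$.
For every other processor, prescribe coin $0$ for its last step before $t_2$, its last step before $t_3$, and its first step after~$t_3$.

For (ii), consider the threads for gate $(k+2)\bmod4$.
Prescribe coin $0$ for the last step of every processor before the leader's first \textsc{Timer} step in period~$k$.

These are at most $4n+5$ coins for each~$k$.
They lie in periods $k-2$, $k-1$ and $k$, so they are tossed after period~$s$.
We check that the prescriptions for one gate $j$ are consistent.
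Coin $1$ is prescribed only in periods $k-1$ and $k$ with $k\equiv j\pmod4$, and there only for steps of $q_k$ from $t_3$ on.
The zeros prescribed in those periods concern $t_1$, $t_2$ and other processors.
All the remaining zeros lie in periods congruent to $j+1$ or $j+2$.

Suppose the coins are as prescribed.
Then (ii) follows from the first paragraph.
For (i), processor $q_k$ does not hold the gate after $t_1$, so at $t_2$ it reads it, and the value is~$0$.
At $t_3$ it writes $1$, and it holds the gate until after period~$k$.
No other processor holds the gate at~$t_3$.
The next step of each of them has coin $0$, so it is a read.
A processor that does not hold the gate and has just read $1$ reads again.
By induction on the steps, all these reads return $1$, and nobody writes to the gate after $t_3$ until period $k$ is over.

\emph{Prescribing the alarms.}
Fix all the gate coins, subject to the prescriptions.
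This determines the steps at which the leader passes a gate.
By (i), it passes at most three gates in each of the periods $s+3,\dots,s+L$.
By (ii), it passes at least one in periods $s+5,\dots,s+8$, since otherwise $g$ stays fixed and the leader reads $0$ in the period $k$ with $k+2\equiv g \pmod 4$.
Prescribe an alarm at the first pass in these four periods, and no alarm at any other pass in periods $s+3,\dots,s+L$.
All the prescriptions together hold with probability at least $2^{-(4n+8)(L-2)}\ge2^{1-\Lambda}$.

\emph{The call.}
Any flip of \V{Tick} caused by an earlier alarm is done by the end of period $s+3$.
Every follower reads \V{Tick} in period $s+4$.
So the call caused by the prescribed alarm is fresh.
It begins by the end of period $s+9$, and it is not abandoned through period $s+L=s+9+R(8n)$.
The coins of \textsc{Answer} are independent of the coins we have fixed.
By Lemma~\ref{lem:fresh}, the call is completed in time with probability at least $1-2^{1-2n}\ge1/2$.
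\end{proof}

\section{Las Vegas Naming with Bounded Memory}
\label{sec:naming}

It remains to describe the threads \textsc{Watch} and \textsc{Main}.
The code of a candidate is in Figure~\ref{fig:lead}, and that of a follower is in Figure~\ref{fig:serve}.
The eleven threads together form algorithm \textsc{Asynchronous-Bounded-LV}.
Its $17$ shared bits are \V{Coin}, \V{Quit}, \V{Done}, \V{Mass}, \V{Phase}, \V{Beep} and \V{Pulse}, the four bits of the roll calls, the four gates, and two bits called \V{Command}.
The last two encode one of four commands and are accessed one at a time.

Every candidate acts as if it were already the leader.
It hands out tentative names, sends $n-1$ pulses to charge the followers, and then asks them to produce $n^4$ pulses in turns.
It starts all over whenever it learns that somebody has quit the election.
We call each execution of \textsc{Main} by a candidate a \emph{run}.
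A run is \emph{clean} if it starts after~$\sigma$.
Restarting \textsc{Main} does not affect the other threads.

\begin{figure}[t]
\begin{code}
\K{Thread} \textsc{Watch}\\
\> \K{repeat forever}\\
\>\> $\V{Quit}\gets0$, and in the same step start \textsc{Main} anew\\
\>\> read \V{Quit} until it is $1$\\[1.5ex]
\K{Procedure} \textsc{Wait}\\
\> idle until this processor completes a call, patient or impatient,\\
\> that began after this invocation of \textsc{Wait}\\[1.5ex]
\K{Procedure} \textsc{Order}$(c)$\\
\> $\V{Command}\gets c$; \ $\varphi\gets1-\varphi$; \ $\V{Phase}\gets\varphi$; \ \textsc{Wait}\\[1.5ex]
\K{Thread} \textsc{Main}\\
\> $\V{Phase}\gets\varphi\gets0$; \ \textsc{Wait}\\
\> \K{repeat} \` (naming loop)\\
\>\> \textsc{Order}(\V{draw}); \ $\V{occupied}\gets0$\\
\>\> \K{repeat} $Q$ times\\
\>\>\> $\V{Beep}\gets0$; \ \textsc{Order}(\V{next})\\
\>\>\> \K{if} $\V{Beep}=1$ \K{then} $\V{occupied}\gets\V{occupied}+1$; \textsc{Order}(\V{bump})\\
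\> \K{until} $\V{occupied}=n-1$\\
\> $\V{Pulse}\gets0$; \ \textsc{Wait}\\
\> \K{repeat} $n-1$ times \` (charging loop)\\
\>\> $\V{Pulse}\gets1$; \ \textsc{Wait}; \ $\V{Pulse}\gets0$; \ \textsc{Wait}\\
\> \K{repeat} $n^4$ times \` (certifying loop)\\
\>\> \textsc{Order}(\V{fire}); \ read \V{Pulse} until it is $1$\\
\>\> \textsc{Wait}; \ $\V{Pulse}\gets0$; \ \textsc{Wait}\\
\> \K{if} $\V{Quit}=0$ \K{then} $\V{Done}\gets1$; halt with name $n$
\end{code}
\caption{The code of a candidate. Here $Q$ is the smallest power of $2$ that is at least $n^2$. A ``then'' governs the rest of its line. If the last test fails, \textsc{Main} idles until it is restarted.}
\label{fig:lead}
\end{figure}

\begin{figure}[t]
\begin{code}
\K{Thread} \textsc{Main} (initially $\V{last}=\V{name}=1$, and the other variables are $0$)\\
\> \K{repeat forever}\\
\>\> \K{if} $\V{Done}=1$ \K{then} halt with name \V{name}\\
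\>\> $x\gets\V{Pulse}$\\
\>\> \K{if} $x=1$ and $\V{last}=0$ \K{then} $\V{charge}\gets\min(\V{charge}+1,\,n-1)$\\
\>\> $\V{last}\gets x$\\
\>\> $y\gets\V{Phase}$\\
\>\> \K{if} $y\ne\V{phase}$ \K{then} $\V{phase}\gets y$; read \V{Command} and execute it\\[1.5ex]
\K{Commands}\\
\> \V{draw}: \>\> $\V{ticket}\gets$ a random integer in $[1,Q]$; \ $\V{name}\gets1$; \ $\V{turn}\gets0$\\
\> \V{next}: \>\> \K{if} $\V{ticket}=1$ \K{then} $\V{Beep}\gets1$\\
\>\>\> $\V{ticket}\gets\max(\V{ticket}-1,\,0)$\\
\> \V{bump}: \>\> \K{if} $\V{ticket}>0$ \K{then} $\V{name}\gets\min(\V{name}+1,\,n-1)$\\
\> \V{fire}: \>\> $\V{turn}\gets(\V{turn}\bmod(n-1))+1$\\
\>\>\> \K{if} $\V{turn}=\V{name}$ and $\V{charge}=n-1$ \K{then} $\V{Pulse}\gets1$; $\V{charge}\gets0$
\end{code}
\caption{The code of a follower. An iteration takes at most six steps.}
\label{fig:serve}
\end{figure}

\paragraph{The certificate.}

Before $\sigma$, rival candidates may garble each other's calls and commands.
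The next lemma does not depend on what the calls and commands do.

\begin{lemma}
\label{lem:certificate}
Fewer than $n^4$ writes of $1$ to \V{Pulse} occur before~$\sigma$.
Only a clean run can write $1$ to \V{Done}.
\end{lemma}

\begin{proof}
Between the starts of two consecutive runs of one candidate, somebody writes $1$ to \V{Quit}.
There are at most $n-1$ such writes, by Lemma~\ref{lem:elect}.
So there are at most $n^2$ runs altogether, and the candidates write $1$ to \V{Pulse} at most $n^2(n-1)$ times.

Consider a finite part of the execution, from its start, that does not contain~$\sigma$.
Let $W$ be the number of writes of $1$ to \V{Pulse} in it.
A follower increases its charge only when two consecutive reads of \V{Pulse} return $0$ and~$1$, and then a write of $1$ lies between them.
So it increases its charge at most $W$ times.
Each of its own writes to \V{Pulse} uses up $n-1$ increases, so it writes at most $W/(n-1)$ times.
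There are at most $n-2$ followers, and therefore
\[
W\le n^2(n-1)+\frac{n-2}{n-1}\,W .
\]
This gives $W\le n^2(n-1)^2<n^4$.

Suppose a run writes $1$ to \V{Done}.
In each of the $n^4$ iterations of its certifying loop, the candidate reads $\V{Pulse}=1$ while its own latest write to that bit was~$0$.
These reads witness $n^4$ different writes of~$1$.
Hence $\sigma$ precedes the final read of \V{Quit}, and the candidate is the leader.
Step $\sigma$ writes $1$ to \V{Quit}, and the final read returns~$0$.
Only the leader can have written $0$ in between, and such a write starts a new run.
So the current run started after~$\sigma$.
\end{proof}

\paragraph{The clean run.}

Within two steps of its thread \textsc{Watch} after $\sigma$, the leader writes $0$ to \V{Quit}.
Nobody writes $1$ to it again.
Thus there is exactly one clean run, and it is never interrupted.
It finds the followers in unknown states, possibly in the middle of obsolete commands.

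\begin{lemma}
\label{lem:clean}
The clean run has the following properties.
\begin{enumerate}
\item[(a)] During each completed \textsc{Order}$(c)$, every follower executes $c$ exactly once.
After the first \textsc{Wait}, the followers execute only the commands so ordered.
\item[(b)] Each iteration of the naming loop draws distinct tickets with probability at least $1/2$, given the past, and it is the last one exactly when it does.
When the loop ends, the followers hold the names $1,\dots,n-1$.
\item[(c)] In each iteration of the certifying loop, the first read of \V{Pulse} returns~$1$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:sound}, every follower takes at least $15$ steps of \textsc{Main} during each completed \textsc{Wait}.
These steps include a full iteration of its loop.

(a) Say that the followers are \emph{at rest} if each has $\V{phase}=\V{Phase}$ and none is reading or executing a command.
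They stay at rest while \V{Phase} is unchanged.
The bit \V{Phase} is constant during a \textsc{Wait}, so a full iteration puts a follower at rest.
In particular, the followers are at rest after the first \textsc{Wait}.
Suppose they are at rest when \textsc{Order}$(c)$ starts.
The bits \V{Command} are written before \V{Phase} is flipped, and they stay unchanged until the \textsc{Wait} ends.
Every follower notices the flip once, executes $c$, and is at rest again by that time.

(b) By (a), the $i$th command \V{next} of an iteration sets \V{Beep} exactly when some follower has drawn ticket~$i$.
The ensuing \V{bump} increments the names of the followers that drew larger tickets.
In the end, \V{occupied} is the number of distinct tickets drawn, and the name of a follower is one more than the number of distinct tickets smaller than its own.
So the loop ends exactly when all the tickets are distinct, and then the names are $1,\dots,n-1$.
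Two tickets coincide with probability at most $\binom{n-1}{2}/Q<1/2$.

(c) By (a), no follower writes to \V{Pulse} between the first \textsc{Wait} and the first \V{fire}.
Each value that the leader writes to \V{Pulse} is followed by a \textsc{Wait}, in which every follower reads it.
So all the charges equal $n-1$ after the charging loop.

We show by induction that in the $i$th iteration of the certifying loop, the follower $v$ whose name is congruent to $i$ modulo $n-1$ writes $1$ to \V{Pulse}.
This is the one follower with $\V{turn}=\V{name}$.
If $i\le n-1$, then its charge is still full.
Otherwise $v$ last emptied its charge in iteration $i-(n-1)$.
In that iteration and in each of the next $n-2$, the bit \V{Pulse} was $1$ throughout one \textsc{Wait}, after having been $0$ throughout an earlier one.
So $v$ has observed $n-1$ pulses since emptying its charge, counting its own, and the charge is full again.
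It writes $1$ before \textsc{Order}(\V{fire}) ends, and only the leader writes~$0$.
\end{proof}

We can now state the performance of the algorithm.

\begin{theorem}
\label{thm:main}
For every $n\ge2$, algorithm \textsc{Asynchronous-Bounded-LV} is a Las Vegas naming algorithm for $n$ failure-free processors that know~$n$.
It uses $17$ shared read-write bits with arbitrary initial contents, and $\cO(\log n)$ private bits per processor.
In every execution, the processors that halt have distinct names in $[1,n]$.
Under every fair oblivious schedule, all the processors halt within $\cO(n^{14})$ rounds in expectation.
\end{theorem}

\begin{proof}
\emph{Memory and correctness.}
A processor has a constant number of private variables, each with a range polynomial in~$n$.
Its first step writes $0$ to \V{Done}.
So nobody halts before some run writes $1$ to \V{Done}.
This run is clean, by Lemma~\ref{lem:certificate}.
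By Lemma~\ref{lem:clean}, the followers then hold the names $1,\dots,n-1$ and do not change them any more, while the leader takes the name~$n$.
All the writes of $0$ to \V{Done} have already occurred, so every follower halts within $\cO(1)$ further periods.

\emph{A bound from any situation.}
Let $G$ be the number of iterations of the naming loop in the clean run.
By Lemma~\ref{lem:clean}, this run invokes \textsc{Wait} $\cO(n^4+n^2G)$ times.
It takes at most ten steps of \textsc{Main} before the first \textsc{Wait}, between two consecutive ones, and after the last.

Condition on any execution up to the end of a period.
By Lemma~\ref{lem:elect}, the clean run is under way after $\cO(n)$ further periods in expectation.
The expected number of its remaining invocations of \textsc{Wait} is $\cO(n^4)$.
Apply Lemma~\ref{lem:gates} to consecutive blocks of $L$ periods.
It shows that each of these invocations, including one already in progress, ends after $\cO(L2^\Lambda)$ periods in expectation, given the past.
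So the expected number of remaining periods is at most
\[
T^*=\cO(n^4L\,2^\Lambda).
\]
In particular, the algorithm terminates almost surely.

\emph{The likely course of an execution.}
Let $X=\cO(n^4+n^2M)$ bound the number of invocations of \textsc{Wait} in the clean run when $G\le M$.
Let $\mathcal G$ be the event that all of the following hold:
\begin{enumerate}
\item step $\sigma$ occurs in the first $64M+2$ periods;
\item the conclusion of Lemma~\ref{lem:license} holds;
\item each of the first $2X$ patient calls is completed within $R(M)$ periods of its beginning;
\item $G\le M$.
\end{enumerate}
Here the threads of Sections~\ref{sec:election} and~\ref{sec:calls} are again regarded as running forever.

Under the second condition, nobody writes to the patient bit \V{Tick} before the leader's first call, so this call is fresh.
By Lemma~\ref{lem:sound}, every follower reads \V{Tick} during a completed call, so the next call is fresh too.
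Lemmas~\ref{lem:elect}, \ref{lem:license}, \ref{lem:fresh} and~\ref{lem:clean}(b) now give
\[
\Pr(\neg\mathcal G)\le(2X+3)\,2^{1-M/4}=n^{\cO(1)}\,2^{-2\Lambda}.
\]

Suppose that $\mathcal G$ holds.
A call takes at least $2\theta\ge14$ steps of its thread, and the leader's threads take steps in turn.
So the first \textsc{Wait} of the clean run is invoked before the first patient call is completed, and the second patient call releases it at the latest.
In the same way, by induction, the $i$th \textsc{Wait} is released no later than the completion of patient call~$2i$.
The total number $T$ of periods therefore satisfies
\[
T=\cO\bigl(M+n^2M/p+(n^4+n^2G)\,R(M)\bigr)=\cO(n^{14}+n^{12}G).
\]
Since $G\le M$, we also have $T\le D$ on $\mathcal G$, for a fixed integer $D=\cO(n^{18})$.

\emph{The expectation.}
We have $\mE[G]\le2$ and $\Pr(T>D)\le\Pr(\neg\mathcal G)$.
Applying the bound $T^*$ at the end of period $D$, we obtain
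\[
\mE[T]\le\mE[T\cdot\mathbf 1_{\mathcal G}]+D\Pr(\neg\mathcal G)+T^*\Pr(T>D)
\le\cO(n^{14})+n^{\cO(1)}\,2^{-\Lambda}=\cO(n^{14}).\qedhere
\]
\end{proof}

The amount of shared memory is optimal up to a constant factor.
So is the amount of private memory, because a processor has to hold its name.
Together with Theorem~\ref{thm:time}, this shows that for any fixed $m\ge17$, the optimal expected time of Las Vegas naming with $m$ shared bits is $n^{\Theta(1)}$.

\section{Simulating Synchrony with Bounded Memory}

A \emph{beeping channel} works in synchronous slots.
In each slot any processor may beep, and then every processor learns whether somebody did.

\begin{theorem}
\label{thm:simulation}
Let $\mathcal A$ be an algorithm for processors named $1,\dots,n$, possibly with private inputs and coins, that uses a beeping channel for $B\ge1$ slots.
Using $18$ shared bits with arbitrary initial contents, $n$ anonymous, asynchronous, failure-free processors that know $n$ and $B$ can acquire names and carry out an execution of $\mathcal A$ without error.
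Under every fair oblivious schedule, they halt within $(nB)^{\cO(1)}$ rounds in expectation.
\end{theorem}

\begin{proof}
Add a third bit to \V{Command}, and two commands \V{send} and \V{hear}.
On \V{send}, a follower writes $1$ to \V{Beep} if its copy of $\mathcal A$ beeps in the current slot.
On \V{hear}, it reads \V{Beep} and passes the result to that copy.
It discards the copy on \V{draw}, and starts a new one, under its current name and with new coins, at the first \V{send} afterwards.
Commands that are not applicable are ignored.

Just before its final read of \V{Quit}, a run performs the following $B$ times.
It writes to \V{Beep} the value $1$ if processor $n$ of $\mathcal A$ beeps, and $0$ otherwise.
Then it executes \textsc{Order}(\V{send}) and \textsc{Order}(\V{hear}), and reads \V{Beep} itself.

An iteration of a follower now takes at most seven steps, so $15$ consecutive steps still contain a full iteration.
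There are still at most ten steps between consecutive invocations of \textsc{Wait}.
Lemmas~\ref{lem:certificate} and~\ref{lem:clean} hold unchanged.
Hence only the clean run produces output, and it simulates every slot exactly.
The number of invocations of \textsc{Wait} grows by~$2B$.
This multiplies each bound in the proof of Theorem~\ref{thm:main} by at most a polynomial in~$B$.
\end{proof}

Named processors can announce $\ell$ bits each in $n\ell$ slots.
So every processor can learn all the $\ell$-bit inputs and compute any function of their multiset, such as their sum or majority.
Similarly, one step of a PRAM with $w$-bit words and addresses takes $n(2w+1)$ slots.
Each processor announces its write, if it has one, and keeps a private copy of the simulated memory.
In these applications the private memory is as large as the simulated computation requires.

\section{Conclusion}

For failure-free anonymous processors that know $n$ and run under a fair oblivious schedule, Las Vegas naming needs only a constant number of shared read-write bits.
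Neither synchrony nor read-modify-write operations are required for this, and synchrony itself can be simulated within bounded shared memory.

Two quantitative questions remain open.
The least number of shared bits that suffices for all $n$ lies between $2$ and~$17$.
With $17$ bits, the optimal expected time lies between $\Omega(n)$ and $\cO(n^{14})$.
More generally, we do not know how closely the bound of Theorem~\ref{thm:time} can be approached when the number of bits is between a constant and~$n$.

\end{document}
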